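# Limits of the Optimal Step Size Rule on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manton's steepest descent algorithm for an extreme eigenvector obtains its optimal step size from a quadratic equation. This paper determines how far this property extends to the cost $\frac12\mathrm{tr}\{X^HAX\}$ on $p$-dimensional subspaces of $\mathbb C^n$. Along geodesics, with $p$ part of the input, it is NP-hard to approximate either the optimal decrease or the first local minimizer. Along Manton's projected curves, the optimal steepest descent step is computable in polynomial time, and there are at most $p$ local minima. For $n\ge2p$, this bound is attained, and no parameterization lowers it for all descent directions without losing an unbounded factor in the decrease on some problems. A new complex parameterization is then constructed whose line search is unimodal and whose optimal steepest descent step solves the original quadratic equation for every $p$. Over the reals, for $2\le p\le n-2$, no parameterization has a line search that is always both unimodal and solvable by radicals.**

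***Index Terms*—Computational complexity, eigenvalue problems, exact line search, Grassmann manifold, unitary constraints.**

## I. Introduction

This paper studies exact line search for the cost $\frac12\mathrm{tr}\{X^HAX\}$, where $A$ is Hermitian and $X\in\mathbb C^{n\times p}$ satisfies $X^HX=I$. Manton [12] proposed searching along projected straight lines in place of geodesics. One of his arguments was that, for $p=1$, the best step in the steepest descent direction is the positive root of

$$\alpha^2\gamma^2+\beta\gamma-\alpha=0 \tag{1}$$

for easily computed $\alpha$ and $\beta$ [12, Eq. (63)]. He saw no way to compute the best step for the competing geodesic methods. For $p>1$, his steepest descent algorithms use Armijo's rule.

This raises three questions. Is the geodesic search really harder? What remains of (1) when $p>1$? Can another parameterization do better than projection?

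### A. Results

1) *Geodesics.* Unless P = NP, no polynomial-time algorithm always obtains even a $2^{-p}$ fraction of the optimal steepest descent decrease, or locates the first local minimizer to within 10% (Theorem 3).

2) *Projection.* There are at most $p$ local minima, and at most $pd$ for any cost of degree $d$ in $XX^H$ that is not constant on the curve. Both bounds are sharp for $n\ge2p$ (Theorem 5 and Proposition 6). The optimal steepest descent step is computable in polynomial time, but for $n\ge 2p\ge4$ its Galois group can be $S_{4p-2}$ (Theorem 7).

3) *Arbitrary parameterizations.* If the direction has $p$ distinct nonzero singular values, every search curve either has $p$ local minima for some $A$ or loses an unbounded factor to projection (Theorem 8). Among curves that make every steepest descent search unimodal, the orthographic curve gives the largest decrease. Over the reals, for distinct singular values, it is the only such curve (Theorem 10).

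4) *A closed form.* Over the complex numbers, a modified projection restores (1) for every $p$ (Theorem 11). Over the reals, for $2\le p\le n-2$, unimodality and solvability by radicals are incompatible (Theorem 14).

### B. Related Work

The closest work is that of Alimisis, Saad, and Vandereycken [3]. They write the cost along the projected curve as a sum of $p$ rational functions and find a zero of its derivative numerically. Clearing denominators bounds the number of local minima by $2p-1$. No sharper count appears to have been given.

Geodesics on the Grassmann manifold are described in [7]. For $p=1$ they are great circles, and the optimal step is explicit [15]. The difficulty suspected in [12] therefore arises only for blocks. Abrudan, Eriksson, and Koivunen [1] use almost periodicity to approximate minima along geodesics of the unitary group.

Lai, Lim, and Ye [11] prove that global quadratic optimization on the Grassmann manifold is NP-hard. Here the global problem is an ordinary eigenvalue problem, and only the line search is hard. The idea of encoding a combinatorial problem in a sparse trigonometric polynomial is due to Plaisted [13].

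The orthographic parameterization is studied in [2], and [10] compares other parameterizations in current use. The convexity and extremal properties proved below appear to be new. Section IV relies on an identity of Borchardt [6], and Section VI borrows the defect operator from dilation theory [9].

### C. Outline of Paper

Section II defines the problem. Sections III, IV, and V treat geodesic, projected, and arbitrary curves. Section VI derives the closed-form step and the obstruction to it over the reals. Section VII discusses limitations, and Section VIII concludes.

*Notation:* The Frobenius norm is $\|\cdot\|$, and $\jmath=\sqrt{-1}$. The matrix $I_{n,p}$ consists of the first $p$ columns of the identity. A subspace with orthonormal basis $Y$ is identified with its projector $P=YY^H$. The cost is written $f(P)=\frac12\mathrm{tr}\{AP\}$.

## II. The Line Search Problem

Fix $X$ with $X^HX=I$ and a direction $Z\neq0$ with $X^HZ=0$.

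**Definition 1 (Search Curve):** A search curve for $(X,Z)$ is a continuous family $P(t)$ of rank $p$ orthogonal projectors, defined on a nontrivial interval starting at $t=0$, such that

$$P(t)=XX^H+t(ZX^H+XZ^H)+o(t).$$

Its *decrease* is $\Delta_A(t)=f(P(0))-f(P(t))$, and its *optimal decrease* is $\sup_t\Delta_A(t)$.

Any local parameterization $h$ whose derivative at the origin is the identity gives a search curve $h(tZ)$. The curve may depend on $(X,Z)$ in any way, but not otherwise on $A$.

Let $\mathcal D$ be the set of Hermitian $A$ for which $Z$ is a descent direction, meaning $\Re\,\mathrm{tr}\{Z^HAX\}<0$. Let $\mathcal S\subset\mathcal D$ be the set for which $Z$ is the steepest descent direction, meaning $Z=-(I-XX^H)AX$. Then

$$\mathcal S=\{A_0+E:\ E=E^H \text{ commutes with } XX^H\},\qquad A_0=-(ZX^H+XZ^H).$$

In the real case, all these matrices and curves are required to be real.

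Write the singular value decomposition (SVD) as $Z=\sum_{i=1}^r\sigma_iu_iv_i^H$, with $\sigma_1\ge\dots\ge\sigma_r>0$, and put $x_i=Xv_i$. The $2r$ vectors $x_i,u_i$ are orthonormal. Three search curves are obtained by rotating each $x_i$ to $x_i\cos\theta_i+u_i\sin\theta_i$ and fixing the rest of the subspace.

| Curve | Angles | Domain |
|---|---|---|
| Geodesic | $\theta_i=\sigma_it$ | $t\ge0$ |
| Projected | $\theta_i=\arctan\sigma_it$ | $t\ge0$ |
| Orthographic | $\theta_i=\arcsin\sigma_it$ | $0\le t\le1/\sigma_1$ |

The projected curve is the column space of $X+tZ$, as in [12].

If $A\in\mathcal S$, then $u_i^HAx_i=-\sigma_i$. Hence, on all three curves,

$$\Delta_A=\sum_{i=1}^r\Big(\sigma_i\sin\theta_i\cos\theta_i-\tfrac12c_i\sin^2\theta_i\Big),\qquad c_i=u_i^HAu_i-x_i^HAx_i. \tag{2}$$

Any positive $\sigma_i$ and real $c_i$ can occur, provided $r\le\min\{p,n-p\}$. To see this, take $X=I_{n,p}$, coordinate vectors $v_i=e_i$ and $u_i=e_{p+i}$, and $A=A_0+\sum c_iu_iu_i^H$. This will be called the *standard instance*. It is real, and it is rational whenever the $\sigma_i$ and $c_i$ are.

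## III. Line Search Along Geodesics

Consider a graph with vertices $1,\dots,m$ and edge set $\mathcal E$, together with an integer $1\le k\le|\mathcal E|$. Call the pair *positive* if some bipartition of the vertices leaves fewer than $k$ edges uncut. Deciding positivity is NP-complete [8]. Set $N=k+3|\mathcal E|$ and $M=10N(m+1)$, and define

$$F(s)=k\sin^2s-\sum_{\{a,b\}\in\mathcal E}\sin^2\big((1+M^a+M^b)s\big)-N\sum_{a=0}^m\sin^2(2M^as).$$

**Lemma 2:** If the pair is positive, then $F(s_*)\ge\frac12$ for some $s_*\in[\pi/2,1.6]$. Otherwise, $F\le0$ everywhere.

*Proof:* For $a=0,\dots,m$, write $M^as=\frac\pi2\ell_a+\eta_a$ with $\ell_a\in\mathbb Z$ and $|\eta_a|\le\pi/4$. Let $F_0$ be the value obtained from $F(s)$ by replacing every $\eta_a$ with zero. If $\ell_0$ is even, then $F_0\le0$. If $\ell_0$ is odd, then $F_0$ is $k$ minus the number of edges left uncut by the parities of $\ell_1,\dots,\ell_m$.

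Since $|\sin^2(\frac\pi2\ell+\eta)-\sin^2(\frac\pi2\ell)|\le\eta^2$, the replacement changes the first two groups of terms by at most $N\sum\eta_a^2$. Also, $\eta_a^2\le\sin^22\eta_a\le4\eta_a^2$. Therefore,

$$F_0-5N\sum\eta_a^2\le F(s)\le F_0.$$

This proves the second claim.

For the first, let $\xi_1,\dots,\xi_m\in\{0,1\}$ describe a suitable bipartition, and let $\xi_0=1$. Take $s_*=\frac\pi2\sum_a\xi_aM^{-a}$. Because $M$ is even, $\ell_a\equiv\xi_a\pmod2$ and $0\le\eta_a\le\pi/M$. Thus $F(s_*)\ge1-\pi^2/(2M)$. The stated bounds follow from $M\ge120$. □

**Theorem 3 (Hardness):** Let the input be a rational symmetric $2p\times2p$ matrix $A$, and consider the steepest descent geodesic from $I_{2p,p}$. Unless P = NP, neither of the following can be done in polynomial time.

a) For a fixed integer $q\ge1$, find a rational step whose decrease is at least $2^{-p^q}$ times the optimal decrease.

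b) Compute the smallest positive local minimizer of the cost with relative error at most $1/10$.

*Proof:* a) Write $F(s)=\sum_{i=1}^p\mu_i\sin^2\omega_is$. Use the standard instance with $\sigma_i=\epsilon\omega_i$ and $c_i=-2\mu_i$, where $\epsilon$ is determined by

$$\tfrac12\sum\sigma_i=\eta:=2^{-p^q}/8.$$

This instance has polynomial bit size. By (2), $|\Delta_A(t)-F(\epsilon t)|\le\eta$.

If the pair is not positive, every step has decrease at most $\eta$. If it is positive, the optimal decrease is at least $3/8$, so the required step has decrease at least $3\eta$. Evaluating (2) to within $\eta/2$ takes polynomial time and distinguishes the two cases.

b) The product-to-sum formulas give, with a new $p$ of polynomial size,

$$G(s):=\big(\tfrac14-F(s)\big)\sin s=\sum_{i=1}^p\nu_i\sin\omega_is,$$

where the $\nu_i$ are rational and the $\omega_i$ are positive integers. Let $\Omega=\max\omega_i$ and $\epsilon=1/(4p\Omega^3)$. Take $\sigma_i=\epsilon\omega_i/2$ and $c_i=-4\nu_i/\omega_i$. Differentiating (2) gives

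$$\epsilon^{-1}\Delta_A'(s/\epsilon)=G(s)+\frac\epsilon4\sum_i\omega_i^2\cos\omega_is.$$

The last term is positive on $[0,1/\Omega]$ and is at most $1/(16\Omega)$ in absolute value everywhere.

If the pair is not positive, then $G\ge0$ on $[0,2]$ and $G\ge1/(8\Omega)$ on $[1/\Omega,2]$. The first local minimizer, which exists by periodicity and analyticity, therefore exceeds $2/\epsilon$.

If the pair is positive, then $G(s_*)<-1/5$. Hence $\Delta_A'(s_*/\epsilon)<0<\Delta'_A(0)$, and the first local minimizer is below $1.6/\epsilon$. A relative error of $1/10$ cannot confuse these cases. □

## IV. Line Search Along Projected Curves

### A. Number of Local Minima

Borchardt's identity [6] states that

$$\det\big[(t_k-z_l)^{-2}\big]=\det\big[(t_k-z_l)^{-1}\big]\,\mathrm{per}\big[(t_k-z_l)^{-1}\big],$$

where per denotes the permanent. The next lemma rests on the observation that this permanent is positive when the poles are conjugate imaginary pairs and the $t_k$ are nonnegative.

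**Lemma 4:** Let $Q(t)=\prod_{i=1}^m(t^2+y_i^2)$, where the $y_i>0$ need not be distinct. Let $R_l(t)=t^{l-1}/Q(t)$ for $l=1,\dots,2m$. For any $t_1,\dots,t_{2m}\ge0$, the determinant $\det[R_l'(t_k)]$ is a positive multiple of $\prod_{k<k'}(t_{k'}-t_k)$.

*Proof:* Let $z_1,\dots,z_{2m}$ be the roots $\pm\jmath y_i$ of $Q$. If they are distinct, the functions $(t-z_l)^{-1}$ form another basis for the complex span of the $R_l$. Changing basis in Borchardt's identity gives

$$\det[R_l'(t_k)]=\det[R_l(t_k)]\,\mathrm{per}\big[(t_k-z_l)^{-1}\big].$$

By continuity, this also holds for repeated roots. The first factor on the right equals $\prod_{k<k'}(t_{k'}-t_k)/\prod_kQ(t_k)$.

The permanent is the coefficient of $\xi_1\cdots\xi_{2m}$ in $\prod_l\sum_k\xi_k/(t_k-z_l)$. Pairing conjugate factors turns this product into

$$\prod_{i=1}^m\ \sum_{k,k'}\frac{t_kt_{k'}+y_i^2}{(t_k^2+y_i^2)(t_{k'}^2+y_i^2)}\,\xi_k\xi_{k'}.$$

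Every coefficient in every factor is positive, so the permanent is positive. □

**Theorem 5 (Local Minima):** Let $g$ be a real polynomial of degree at most $d$ in the real and imaginary parts of the entries of $P$. If $g$ is not constant along the projected curve, it has at most $2rd-1$ critical points and at most $rd$ local minima on $t>0$. If the $\sigma_i$ are distinct, both bounds are attained by some $g$ for which $Z$ is a descent direction.

*Proof:* Up to a constant matrix,

$$P(t)=\sum_{i=1}^r\frac{(x_i+t\sigma_iu_i)(x_i+t\sigma_iu_i)^H}{1+\sigma_i^2t^2}.$$

Take $Q(t)=\prod_i(t^2+\sigma_i^{-2})^d$ and $m=rd$. Then $g(P(t))$ is a constant plus a linear combination of $R_1,\dots,R_{2m}$. By Lemma 4, the existence of $2m$ distinct critical points would force this combination to vanish. Any two local minima are separated by another critical point, so there are at most $m$ local minima.

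For sharpness, fix $0<t_1<\dots<t_{2m-1}$ and regard the determinant in Lemma 4 as a function of $t=t_{2m}$. It is the derivative of a real combination $R$ of the $R_l$, and it has the sign of $\prod_{k<2m}(t-t_k)$. Thus $R'(0)<0$, and $R$ has $m$ local minima.

It remains to realize $R$ as a cost. Observe that

$$x_i^HP(t)x_i+\jmath\,u_i^HP(t)x_i=(1-\jmath\sigma_it)^{-1}.$$

When the $\sigma_i$ are distinct, partial fractions express $R$ as a real combination of the real and imaginary parts of the first $d$ powers of these functions. □

The cost $f$ has $d=1$ and $r\le p$. The bound $p$ remains sharp in the steepest descent direction, and the choice of local minimum can matter greatly.

**Proposition 6:** Let $n\ge2p$ and $0<\eta<1$. There is a standard instance whose projected curve has exactly $p$ local minima. Its optimal decrease exceeds $1$, whereas each of the first $p-1$ local minima gives a decrease below $p\eta$.

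*Proof:* Take $c_i=-2a_i$, where $a_1=\dots=a_{p-1}=\eta$ and $a_p=1$, and require $\sigma_i\le\eta/p$. The $i$th term of (2) is

$$\delta_i(t)=\frac{\sigma_i^2(t+a_it^2)}{1+\sigma_i^2t^2}.$$

It is at most $a_i+\sigma_i/2$, and it equals $a_i+1/t+O(t^{-2})$ for large $t$. It tends to zero uniformly on bounded intervals as $\sigma_i\to0$.

Let $S_k=\delta_1+\dots+\delta_k$. Suppose there are points $0=\tau_0<\dots<\tau_{2k}$ such that $S_k$ is strictly larger at each odd-indexed point than at its two neighbors. This is vacuous for $k=0$.

Choose $\sigma_{k+1}$ so small that these inequalities also hold for $S_{k+1}$, and that $\delta_{k+1}<\eta/2$ on $[0,\tau_{2k}]$. On that interval,

$$S_{k+1}<a_1+\dots+a_k+\eta\le a_1+\dots+a_{k+1}.$$

As $t\to\infty$, the function $S_{k+1}$ tends to the right side from above. Suitable points $\tau_{2k+1}$ and $\tau_{2k+2}$ therefore exist.

By induction, $\Delta_A=S_p$ has $p$ local maxima, and Theorem 5 allows no more. The first $p-1$ lie in $[0,\tau_{2p-2}]$, where $S_p<p\eta$. □

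### B. Computing the Optimal Step

**Theorem 7 (Algebraic Degree):** If $A$ and $X$ have rational real and imaginary parts, an optimal step on the projected steepest descent curve can be computed exactly, as an algebraic number, in polynomial time. If $n\ge2p\ge4$, there are rational instances for which every optimal step has degree $4p-2$ over $\mathbb Q$ and Galois group $S_{4p-2}$. In particular, it is not expressible by radicals.

*Proof:* By (2), $-\Delta_A'=g_0+\sum_ic_i\sigma_i^2g_i$, where

$$g_0(t)=\sum_i\frac{\sigma_i^2(\sigma_i^2t^2-1)}{(1+\sigma_i^2t^2)^2},\qquad g_i(t)=\frac t{(1+\sigma_i^2t^2)^2}.$$

Thus $\Delta_A'$ is positive at zero and negative for large $t$, so the optimum is attained at a critical point. The cost equals

$$\tfrac12\mathrm{tr}\{(I+t^2Z^HZ)^{-1}(X+tZ)^HA(X+tZ)\}.$$

This is a rational function of degree at most $2p$ whose rational coefficients are computable in polynomial time. Its critical points can be isolated, and its critical values compared, in polynomial time [5].

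For the second claim, take the standard instance with $r=p$ and distinct rational $\sigma_i$. Consider the map of complex projective spaces

$$\Phi=(g_0:\dots:g_p):\mathbb P^1\to\mathbb P^p.$$

Clearing denominators gives polynomials with no common root and with maximum degree $4p-2$. They are linearly independent, because $g_0$ is even and the other $g_i$ are odd with distinct poles.

It is next shown that $\Phi$ is birational onto its image. The preimage of $(1:0:\dots:0)$ is $\{0,\infty\}$, and $g_1/g_0$ has a simple zero at both points. Hence $\Phi$ has degree at most two onto its image. If the degree were two, a nontrivial Möbius involution would preserve $\Phi$.

At $t=\pm\jmath/\sigma_i$, only coordinates $0$ and $i$ of $\Phi$ are nonzero, and their ratio is $-2\sigma_i^2/t$. Since $p\ge2$, each of these $2p$ points is the only preimage of its image. The involution would then fix at least four points, which is impossible.

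The image is therefore an irreducible curve of degree $4p-2$ lying in no hyperplane. The uniform position theorem [4, Ch. III, §1] states that the general hyperplane section of such a curve has the full symmetric group as its monodromy group. Consequently, the numerator of $\Delta'_A$ has Galois group $S_{4p-2}$ over $\mathbb C(c_1,\dots,c_p)$, and hence over $\mathbb Q(c_1,\dots,c_p)$. Hilbert's irreducibility theorem [14, Ch. 3] provides rational $c_i$ that preserve this group. □

## V. Arbitrary Search Curves

### A. Optimality of Projection

The number of local minima can be reduced only by giving up, on some problems, almost all of the decrease that projection achieves.

**Theorem 8 (Lower Bound):** Suppose $\sigma_1,\dots,\sigma_r$ are distinct. Every search curve has at least one of the following properties.

a) For some $A\in\mathcal D$, the cost has at least $r$ local minima along the curve.

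b) For every $\kappa>0$, there is an $A\in\mathcal D$ for which the optimal decrease is less than $\kappa$ times that of the projected curve.

The same holds with $\mathcal D$ replaced by $\mathcal S$ and with $r$ in a) replaced by $\lfloor r/2\rfloor$.

*Proof:* Let $\mathcal L$ be the $2r$-dimensional real span of the matrices $u_iu_i^H$ and $u_ix_i^H+x_iu_i^H$. The function $\Delta_E$ depends linearly on $E$.

Suppose first that $\Delta_E\equiv0$ on the given curve for some nonzero $E\in\mathcal L$. Then $A_0+\mu E\in\mathcal D$ for every real $\mu$, and its optimal decrease is finite and independent of $\mu$.

On the projected curve, $\Delta_E$ is a nontrivial combination of the linearly independent functions $t/(1+\sigma_i^2t^2)$ and $t^2/(1+\sigma_i^2t^2)$. After changing the sign of $E$ if necessary, it is positive somewhere. Letting $\mu\to\infty$ proves b).

Otherwise, the functionals $E\mapsto\Delta_E(t)$, $t>0$, span the dual of $\mathcal L$. The nonzero functional $E\mapsto\Delta_E'(0)$ can then be completed to a basis by evaluations at points $t_1<\dots<t_{2r-1}$. Choose $E$ with $\Delta'_E(0)=1$ and $\Delta_E(t_k)=(-1)^k$. Then $E\in\mathcal D$, and $\Delta_E$ has a local maximum in each of the $r$ intervals

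$$(0,t_1),\ (t_1,t_3),\ \dots,\ (t_{2r-3},t_{2r-1}).$$

For $\mathcal S$, let $\mathcal L$ be the span of the $u_iu_i^H$ alone, so that $A_0+\mu E\in\mathcal S$. The first case is unchanged. In the second, choose $t_1<\dots<t_r$ and $E$ with $\Delta_E(t_k)=(-1)^{k+1}$. For large $\mu$, the decrease for $A_0+\mu E$ has a local maximum in each of the $\lfloor r/2\rfloor$ intervals $(0,t_2),(t_2,t_4),\dots$. □

### B. Unimodal Curves

**Definition 9 (Unimodality):** A search curve is unimodal for a set of matrices if, for every $A$ in the set,

$$f(P(t_2))\le\max\{f(P(t_1)),f(P(t_3))\}\quad\text{whenever }t_1<t_2<t_3.$$

For $A\in\mathcal S$, define

$$\alpha=\|Z\|^2,\qquad\beta=\mathrm{tr}\{Z^HAZ\}-\mathrm{tr}\{Z^HZX^HAX\}=\sum_ic_i\sigma_i^2. \tag{3}$$

For $p=1$, these are the coefficients in (1). By (2), the decrease on the orthographic curve at $t=\sqrt w$ is

$$\Gamma(w)=\sum_i\sigma_i^2\sqrt{w(1-\sigma_i^2w)}-\tfrac12\beta w. \tag{4}$$

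**Theorem 10 (Rigidity):** For $A\in\mathcal S$, the cost along the orthographic curve is strictly convex in $t^2$, so this curve is unimodal for $\mathcal S$.

Conversely, let $P(t)$ be unimodal for $\mathcal S$. Then there is a continuous nondecreasing function $w(t)$, with values in $(0,\sigma_1^{-2}]$ for $t>0$, such that

$$\Delta_A(t)\le\Gamma(w(t))\qquad\text{for all }A\in\mathcal S.$$

In the real case, if the $\sigma_i$ are distinct, then $P(t)$ is the point of the orthographic curve with parameter $\sqrt{w(t)}$.

*Proof:* Each square root in (4) is strictly concave in $w$, which proves the first claim.

For the converse, partition $P(t)$ into blocks $P_{kl}$ with respect to an orthonormal basis $[X\ X_\perp]$, and put $B=X_\perp^HZ$. The identity $P^2=P$ gives

$$P_{11}(I-P_{11})=P_{21}^HP_{21},\quad P_{22}(I-P_{22})=P_{21}P_{21}^H,\quad P_{21}(I-P_{11})=P_{22}P_{21}. \tag{5}$$

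Since $P_{21}=tB+o(t)$, it follows that

$$D(t):=\mathrm{diag}\{P_{11}-I,P_{22}\}=t^2D_0+o(t^2),\qquad D_0=\mathrm{diag}\{-B^HB,BB^H\}.$$

Let $0<s<t$, and suppose $D(s)$ is not on the segment from $0$ to $D(t)$. By separation, some block diagonal Hermitian $E$ satisfies

$$\mathrm{tr}\{ED(s)\}>\max\{0,\mathrm{tr}\{ED(t)\}\}.$$

For large $\mu$, the matrix $A_0+\mu E\in\mathcal S$ then violates unimodality at $0<s<t$.

Hence $D(s)$ always lies on that segment. Letting $s\to0$ shows that $D(t)=w(t)D_0$, where $w$ is continuous, nondecreasing, and positive for $t>0$. Since $P_{22}\preceq I$, also $w\le\sigma_1^{-2}$. Now (5) gives

$$P_{21}^HP_{21}=wB^HB(I-wB^HB),\qquad P_{21}B^HB=BB^HP_{21}. \tag{6}$$

Therefore, for $A\in\mathcal S$,

$$\Delta_A(t)=\Re\,\mathrm{tr}\{B^HP_{21}\}-\tfrac12\beta w\le\sum_i\sigma_i\|P_{21}v_i\|-\tfrac12\beta w=\Gamma(w).$$

In the real case with distinct $\sigma_i$, (6) shows that $P_{21}$ vanishes on the kernel of $B$ and that

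$$P_{21}v_i=\pm\sigma_i\sqrt{w(1-\sigma_i^2w)}\,X_\perp^Hu_i.$$

The sign is positive for small $t$ and cannot change while the square root is nonzero. For $t>0$, the root vanishes only if $i=1$ and $w=\sigma_1^{-2}$, after which it stays zero. All blocks thus agree with those of the orthographic curve. □

## VI. A Closed-Form Step for Every Block Size

### A. Complex Case

Projection loses the quadratic rule because the denominators $1+\sigma_i^2t^2$ differ. They can be made equal by adding to $Z$ a component that, to first order, only changes the basis of the subspace. Choose any $\rho\ge\sigma_1^2$, and set

$$K=(\rho I-Z^HZ)^{1/2},\qquad W=Z+\jmath XK,\qquad Y(t)=\frac{X+tW}{\sqrt{1+\rho t^2}}. \tag{7}$$

If $\rho=\sigma_1^2$ or $\rho=\|Z\|^2$, then $W$ is positively homogeneous in $Z$. The curves (7) then have the form $h(tZ)$, $t\ge0$, for a single continuous map $h$ into the Grassmann manifold.

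**Theorem 11 (Closed-Form Step):** The family $Y(t)Y(t)^H$, $t\ge0$, is a search curve that is unimodal for $\mathcal D$. For $A\in\mathcal S$, its optimal step is the positive root of

$$\alpha\rho\gamma^2+\beta\gamma-\alpha=0, \tag{8}$$

and its optimal decrease is $\alpha\gamma/2$. If $\rho=\alpha$, then (8) is exactly (1). If $\rho=\sigma_1^2$, the decrease is at least half the optimal decrease of every search curve that is unimodal for $\mathcal S$.

*Proof:* The matrix $X^HW=\jmath K$ is skew-Hermitian, and $W^HW=\rho I$. Hence $Y^HY=I$. Also, $WX^H+XW^H=ZX^H+XZ^H$, so Definition 1 holds.

For any Hermitian $A$, expansion gives

$$\Delta_A(t)=\frac{t(a-\frac12bt)}{1+\rho t^2},\qquad a=-\Re\,\mathrm{tr}\{Z^HAX\},\quad b=\mathrm{tr}\{W^HAW-\rho X^HAX\}.$$

The derivative has the sign of $a-bt-a\rho t^2$. If $a>0$, this has exactly one positive root $\gamma$, where it changes from positive to negative. This proves unimodality, and substitution gives $\Delta_A(\gamma)=a\gamma/2$.

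If $A\in\mathcal S$, then $Z^HAX=-Z^HZ$, so $a=\alpha$. The cross terms in $\mathrm{tr}\{W^HAW\}$ cancel because $\mathrm{tr}\{Z^HZK\}$ is real. It follows that $b=\beta$.

Finally, let $\rho=\sigma_1^2$. By (8), $\beta/\alpha=1/\gamma-\rho\gamma$. For $\rho t^2\le1$, (4) gives

$$\Gamma(t^2)\le\alpha\Big(t-\frac{t^2}{2\gamma}\Big)+\frac{\alpha\gamma\rho t^2}2\le\alpha\gamma.$$

Theorem 10 completes the proof. □

For $p=1$, the following algorithm has $K=0$ and reduces to [12, Algorithm 27].

**Algorithm 12 (Block Steepest Descent With Optimal Step):** Let $A$ be Hermitian.

1) Choose $X\in\mathbb C^{n\times p}$ with orthonormal columns.
2) Set $Z:=X(X^HAX)-AX$. Stop if $Z=0$.
3) Compute $\alpha$ and $\beta$ from (3). Let $\rho$ be the largest eigenvalue of $Z^HZ$, and let $\gamma$ be the positive root of (8).
4) Replace $X$ by $Y(\gamma)$ from (7), and return to Step 2.

**Proposition 13:** Let $p<n$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and suppose $L=\lambda_n-\lambda_1>0$. Every limit point of Algorithm 12 spans an invariant subspace. Moreover, put $\delta=\lambda_{p+1}-\lambda_p$ and $e_k=\mathrm{tr}\{X_k^HAX_k\}-\sum_{i\le p}\lambda_i$. If $e_0<\delta$, then

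$$e_k\le\Big(1-\frac{4(\delta-e_0)}{5L}\Big)^ke_0.$$

*Proof:* Compressing $A$ to the span of $x_i$ and $u_i$ shows that $c_i^2+4\sigma_i^2\le L^2$. Thus $\beta/\alpha\le L$ and $\rho\le L^2/4$, and (8) gives $1/\gamma\le(1+\sqrt2)L/2<5L/4$. By Theorem 11,

$$e_{k+1}\le e_k-\frac{4\|Z_k\|^2}{5L}.$$

Hence $Z_k\to0$, which proves the first claim.

The second follows from Temple's argument. Let $\hat A$ be the additive action of $A$ on $\bigwedge^p\mathbb C^n$. Its two smallest eigenvalues are $\lambda=\sum_{i\le p}\lambda_i$ and $\lambda+\delta$. The wedge product of the columns of $X_k$ has Rayleigh quotient $\lambda+e_k$ and residual norm $\|Z_k\|$. Since $(\hat A-\lambda)(\hat A-\lambda-\delta)\succeq0$, it follows that $\|Z_k\|^2\ge e_k(\delta-e_k)\ge e_k(\delta-e_0)$. □

### B. Real Case

The construction (7) uses complex arithmetic even when $A$ and $X$ are real. No real curve has the same properties.

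**Theorem 14 (Real Obstruction):** Let $2\le p\le n-2$, and work over the reals.

a) If $r\ge2$ and the $\sigma_i$ are distinct, no search curve is unimodal for $\mathcal D$.

b) Take the standard $(X,Z)$ with $r=2$ and $(\sigma_1,\sigma_2)=(5,3)$. For every search curve that is unimodal for $\mathcal S$, there is a rational $A\in\mathcal S$ whose minimizing projector on the curve is not expressible by radicals over $\mathbb Q$.

*Proof:* In either part, a unimodal curve traces an initial arc of the orthographic curve, by Theorem 10.

a) Consider

$$E=\frac{u_1x_1^H+x_1u_1^H}{\sigma_1}-\frac{u_2x_2^H+x_2u_2^H}{\sigma_2}+\frac{2\mu}{\sigma_1^2}u_1u_1^H.$$

Its cost at orthographic parameter $t$ is

$$t\Big(\sqrt{1-\sigma_1^2t^2}-\sqrt{1-\sigma_2^2t^2}\Big)+\mu t^2.$$

The first term is negative and $O(t^3)$. Choose $\mu>0$ so that the sum vanishes at some positive parameter on the arc. The sum also vanishes at zero and is positive for small $t$, which violates unimodality. The violation persists for $E+\epsilon A_0\in\mathcal D$ when $\epsilon>0$ is small.

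b) Put $y_i=\sqrt{1/w-\sigma_i^2}$. The equation $\Gamma'(w)=0$ reads

$$\beta=\sum_i\sigma_i^2\big(y_i-\sigma_i^2/y_i\big).$$

Since $y_2^2-y_1^2=16$, setting $\zeta=(y_1+y_2)/4$ gives $y_1=2(\zeta-1/\zeta)$ and $y_2=2(\zeta+1/\zeta)$. The equation becomes

$$68\zeta^6-385\zeta^4-340\zeta^2+32-\beta(\zeta^5-\zeta)=0. \tag{9}$$

This polynomial is linear in $\beta$ with coprime coefficients. It is therefore irreducible over $\mathbb Q(\beta)$, and its Galois group is transitive.

At $\beta=11$, it factors into irreducibles as

$$5(\zeta+4)(\zeta^2+5\zeta+5)(\zeta^3+3\zeta+2)\pmod7.$$

Modulo 2 it is $\zeta(\zeta^4+\zeta^3+1)$, with one further simple root at infinity. By Dedekind's theorem, applied to the associated binary form, the group contains elements of cycle types $(3,2,1)$ and $(4,1,1)$. It thus contains a transposition, a 3-cycle, and a 4-cycle.

The 3-cycle rules out blocks of size two, and the 4-cycle rules out blocks of size three. A primitive group containing a transposition is the full symmetric group, so the group is $S_6$.

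By Hilbert's irreducibility theorem, (9) has Galois group $S_6$ over $\mathbb Q$ for arbitrarily large integers $\beta$. Realize such a $\beta$ by taking $c_1=\beta/25$ and $c_2=0$. The unique maximizer of $\Gamma$ tends to zero as $\beta\to\infty$, so it eventually lies on the given arc. If its projector were expressible by radicals, then so would be $w=\mathrm{tr}\{P_{22}\}/34$, and hence $\zeta$. This contradicts the unsolvability of $S_6$. □

*Remark:* The obstruction concerns exact minimization. By Theorem 10, the step $t=\gamma/\sqrt{1+\rho\gamma^2}$ on the real orthographic curve decreases the cost at least as much as the complex step of Theorem 11.

## VII. Discussion

The hard instances of Theorem 3 involve steps far beyond the injectivity radius. They rule out efficient implementations of two exact rules: taking the global minimizer and taking the first local minimizer. They do not affect Armijo's rule or searches restricted to a short arc.

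The lower bounds concern searches along curves. A Rayleigh–Ritz step on the column space of $[X\ Z]$ does at least as well as each of the four explicit curves above, at the price of an eigenproblem of size up to $2p$. No claim is made that Algorithm 12 is faster in practice, and its convergence to a minimal invariant subspace has been proved only under the hypothesis of Proposition 13. Costs on the Stiefel manifold that depend on the basis, and not just on the subspace, have not been treated.

## VIII. Conclusion

For the block eigenvalue problem, exact line search is NP-hard along geodesics and takes polynomial time along projected curves. This gives a rigorous basis to the preference expressed in [12]. Projection can produce $p$ local minima, and no curve that always retains a fixed fraction of its decrease has fewer in the worst case. If that requirement is dropped, the quadratic step size rule extends to every block size over the complex numbers. For $2\le p\le n-2$, no unimodal real parameterization admits a corresponding formula in radicals.

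## References

[1] T. Abrudan, J. Eriksson, and V. Koivunen, "Conjugate gradient algorithm for optimization under unitary matrix constraint," *Signal Process.*, vol. 89, pp. 1704–1714, 2009.

[2] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.*, vol. 22, pp. 135–158, 2012.

[3] F. Alimisis, Y. Saad, and B. Vandereycken, "Gradient-type subspace iteration methods for the symmetric eigenvalue problem," *SIAM J. Matrix Anal. Appl.*, vol. 45, 2024.

[4] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I. New York: Springer, 1985.

[5] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Berlin: Springer, 2006.

[6] C. W. Borchardt, "Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function," *J. Reine Angew. Math.*, vol. 53, pp. 193–198, 1857.

[7] A. Edelman, T. A. Arias, and S. T. Smith, "The geometry of algorithms with orthogonality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 20, pp. 303–353, 1998.

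[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, pp. 237–267, 1976.

[9] P. R. Halmos, "Normal dilations and extensions of operators," *Summa Brasil. Math.*, vol. 2, pp. 125–134, 1950.

[10] R. Jensen and R. Zimmermann, "A new polar factor retraction on the Stiefel manifold with closed-form inverse," arXiv:2602.19923, 2026.

[11] Z. Lai, L.-H. Lim, and K. Ye, "Grassmannian optimization is NP-hard," arXiv:2406.19377, 2024.

[12] J. H. Manton, "Optimization algorithms exploiting unitary constraints," *IEEE Trans. Signal Processing*, vol. 50, pp. 635–650, 2002.

[13] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, pp. 125–138, 1984.

[14] J.-P. Serre, *Topics in Galois Theory*. Boston, MA: Jones and Bartlett, 1992.

[15] S. T. Smith, "Optimization techniques on Riemannian manifolds," *Fields Inst. Commun.*, vol. 3, pp. 113–136, 1994.
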